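# LENSES BEYOND WIDTH: A DEPTH SEPARATION FOR LEARNING A SHALLOW CLASSIFIER FROM NOISY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Depth can help a network by enlarging what it represents or by improving the gradients it receives. The "layers as lenses" narrative proposes a mechanism for the second effect: the other layers reweight the data that a given layer sees. We prove that this mechanism can be indispensable even when a shallow network represents the labels exactly.

We construct a classification problem on standard Gaussian inputs in $\mathbb R^d$ whose labels are the sign of a one-hidden-layer ReLU network of polynomial size. Suppose that population gradients of the logistic or square loss are observed with noise of size at least $d^{-d/1000}$. Then every optimizer that uses the gradients of one-hidden-layer networks has error $1/2\pm o(1)$ on a random instance, provided the width, the weights and the number of steps are at most $d^{d/1000}$. The same holds for Deep Linearly Gated Networks of that size with up to $d/25$ layers.

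In contrast, a randomly initialized ReLU network with two hidden layers reaches error $1/d$ on every instance in polynomial time, from polynomially many samples or from gradients with inverse-polynomial noise. It is trained by two gradient steps on hidden parameters, followed by gradient descent on the output layer. The first step turns the second hidden layer into a lens, and the second step reads the hidden feature through it.

## 1 INTRODUCTION

A deep network often trains well where a shallow one does not, even though the shallow network seems expressive enough. Existing theory approaches this observation from four directions.

1. *Deep networks represent more.* (Eldan & Shamir, 2016; Venturi et al., 2022; Safran, 2026). These separations are exponential, but they do not concern training.
2. *Deep networks learn what shallow networks cannot represent.* (Safran & Lee, 2022; Ren et al., 2023; Nichani et al., 2023; Parkinson et al., 2024; Bruna, 2026; Ren et al., 2026). These are the results closest to ours. Their negative halves rest on limits to what shallower networks of bounded size or norm can approximate, so they do not apply to a shallow target.
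3. *Some shallow targets are hard to learn.* (Song et al., 2017; Shamir, 2018; Goel et al., 2020). These bounds apply to deep and shallow students alike, so they do not separate the two.
4. *Depth acts as a preconditioner.* (Arora et al., 2018). This is a pure optimization effect, but it is shown for linear networks, where the shallow problem is already convex.

Anonymous (2027) propose another account. The gradient of a layer is a perceptron update on data weighted by the remaining layers, and this *lens* can expose features that are invisible in the unweighted data. They prove local second-order results in support of this view for the Deep Linearly Gated Network (DLGN) of Banerjee et al. (2025). They also report that one-hidden-layer ReLU networks fail on their decision tree data at every width tried, despite being universal approximators, and they ask for a theory of such failures.

We study the question underneath that request. Can a lens supply something that no feasible amount of width, time or tuning supplies, when representation is not the obstacle?

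### 1.1 Contributions

We give an explicit family of one-hidden-layer ReLU teachers for which the answer is yes.

- From noisy gradients of the logistic or square loss, one-hidden-layer students need resources $d^{\Omega(d)}$ to do appreciably better than guessing. This holds for every initialization and every optimizer, and extends to DLGNs with up to $d/25$ layers (Theorem 3.2).
- A two-hidden-layer ReLU student, trained in two phases from an independent centered initialization, succeeds in polynomial time (Theorem 4.2).

To our knowledge, this is the first superpolynomial separation between depths of the student for labels that a small shallow network computes exactly. Proposition 5.1 shows that, in the same gradient model, no such separation exists for regression on a shallow teacher of polynomial norm. Our teacher is designed for the proof, and we do not claim to explain the particular experiment of Anonymous (2027).

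## 2 SHALLOW TEACHER DATA AND STUDENT ARCHITECTURES

### 2.1 Motivation for the Data Setting

We need a direction $\mathbf u$ that is hidden from single neurons and visible through a lens. Two known facts help. A rapidly oscillating function of $\mathbf u\cdot\mathbf x$ is almost orthogonal to any function chosen without knowledge of $\mathbf u$ (Song et al., 2017; Shamir, 2018). A rapidly oscillating function of $|\mathbf x|$, or of a similar sum over coordinates, is almost orthogonal to every neuron (Eldan & Shamir, 2016; Venturi et al., 2022).

A slow function of $\mathbf u\cdot\mathbf x$ multiplied by a fast function of $|\mathbf x|$ is therefore a clue that neurons cannot read. A small shallow network cannot compute this product. Our main observation is that its *sign* can contain it. Thresholding two slightly mistuned waves produces a slow beat, and a tiny quadratic term makes the phase of the beat rotate rapidly with $|\mathbf x|^2$.

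### 2.2 The Shallow Teacher Data Setting

Let $\mathbf x\sim\mathcal N(0,I_d)$, and let $T(\theta)=\frac2\pi\arcsin(\sin\theta)$ be the triangle wave. Set

$$\varepsilon=d^{-4},\qquad K=2d^5,\qquad \Omega=d^8,\qquad h=d^{-k_0},$$

where $k_0$ is a sufficiently large fixed integer. Let $q$ be the piecewise linear interpolant of $z^2$ at the points of $h\mathbb Z\cap[-d,d]$, continued linearly outside $[-d,d]$. Put $Q(\mathbf x)=\sum_i q(x_i)-d$.

For a unit vector $\mathbf u$, write $t=\mathbf u\cdot\mathbf x$, and let $\bar t$ be $t$ clipped to $[-d,d]$. The teacher and its labels are

$$F_{\mathbf u}(\mathbf x)=T(\Omega\bar t)+\frac1{2K}T\big((K\Omega+1)\bar t\big)+\varepsilon Q(\mathbf x),\qquad y_{\mathbf u}=\operatorname{sign}F_{\mathbf u}.\tag{1}$$

Every summand is a continuous piecewise linear function of one linear form. Hence $F_{\mathbf u}$ is exactly a one-hidden-layer ReLU network with polynomial width and weights. It has margin at least $\delta$ on all but a fraction $O(\delta+e^{-d})$ of inputs (Lemma A.1). On all but a fraction $O(d^{-3})$, the label equals $\operatorname{sign}T(\Omega\bar t)$, which is an oblique decision tree of depth $O(\log d)$ with parallel splits.

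For the analysis we also use the *ideal* labels $y^\circ_{\mathbf u}=\operatorname{sign}F^\circ_{\mathbf u}$. They are obtained from (1) by replacing $\bar t$ with $t$, and $Q$ with $Q^\circ=|\mathbf x|^2-d$.

### 2.3 The Gradient Setting

We use the square loss $\frac12(y-f)^2$ and the logistic loss $\log(1+e^{-2yf})$, where the factor 2 only rescales the output. For a model $f$ with parameters $\theta$, both population losses satisfy

$$-\nabla_\theta\mathcal L=\mathbb E\big[(y-A(f))\,\nabla_\theta f\big],\tag{2}$$

with $A(f)=f$ and $A(f)=\tanh f$ respectively.

A *gradient query* names a model, a parameter value and one of the two losses. It returns the population gradient at precision $\tau$, in one of two senses. In the *adversarial* model, each coordinate is perturbed by at most $\tau$. In the *Gaussian* model, each coordinate receives independent $\mathcal N(0,\tau^2)$ noise.

Such models are the usual setting for unconditional lower bounds on gradient methods (Shamir, 2018; Abbe et al., 2021). Joshi et al. (2024) study how the power of gradient queries depends on the loss. We study how it depends on the architecture.

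## 3 LEARNING DYNAMICS OF SHALLOW AND LINEARLY GATED NETWORKS

### 3.1 Residues and Blinders without a Lens

In the terminology of Anonymous (2027), the update of a neuron weights each example by a *residue* $y-A(f)$, a *blinder* $\sigma'(\mathbf w\cdot\mathbf x+b)$, and a lens formed by the other layers. With one hidden layer the lens is constant. In a DLGN with $L$ layers, the contribution of each path depends on only $L$ linear forms. By (2), both architectures see the labels only through low-dimensional projections of the input. These projections almost never reveal $\mathbf u$.

**Theorem 3.1 (Blind projections).** *Let $d$ be sufficiently large, and let $P$ be an orthogonal projection of rank at most $d/20$. For all unit vectors $\mathbf u$ outside a set of uniform measure at most $d^{-d}$,*

$$\big\|\,\mathbb E[\,y_{\mathbf u}-\varepsilon Q\mid P\mathbf x\,]\,\big\|_{L^2}\le d^{-d/60}.$$

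*The same holds with $y^\circ_{\mathbf u}$ and $Q^\circ$ in place of $y_{\mathbf u}$ and $Q$.*

Informally, the labels look like $\varepsilon Q$, which does not depend on $\mathbf u$.

### 3.2 A Lower Bound for Every Optimizer

Put $N=d^{d/1000}$. Call a model *admissible* if it has one of the following forms.

- A one-hidden-layer network $a_0+\sum_i a_i\sigma_i(\mathbf w_i\cdot\mathbf x+b_i)$ with at most $N$ neurons and all parameters in $[-N,N]$. Each activation $\sigma_i$ is 1-Lipschitz, with $|\sigma_i(0)|\le1$.
- A DLGN $\sum_\pi a_\pi\prod_{\ell=1}^L\phi(\mathbf w_{\pi,\ell}\cdot\mathbf x+b_{\pi,\ell})$ with $L\le d/25$, at most $N$ paths and at most $N$ parameters. The gate $\phi:\mathbb R\to[0,1]$ is $N$-Lipschitz, and gates may be shared between paths. The coefficients $a_\pi$ may be functions of further parameters. They and their partial derivatives are at most $N$ in absolute value.

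The teacher itself is admissible.

**Theorem 3.2 (Width does not replace the lens).** *Let $d$ be sufficiently large, let $\tau\ge1/N$, and let $\mathbf u$ be uniform on the sphere. Consider any randomized learner that accesses the data only through at most $N$ adaptive gradient queries to admissible models, and then outputs an arbitrary classifier $\hat y$. In the Gaussian model, and for a suitable adversary in the adversarial model,*

$$\mathbb E\,\Big|\Pr_{\mathbf x}\big(\hat y(\mathbf x)\ne y_{\mathbf u}(\mathbf x)\big)-\tfrac12\Big|\le d^{-1/2}.$$

The learner may use momentum, adaptive step sizes, regularization, pruning, restarts and unlimited computation between queries.

The exponent $d\log d$ has the right order. A network with $d^{O(d)}$ neurons and zero output weights reveals $\mathbb E[y\,T(\Omega\,\mathbf u'\cdot\mathbf x)]$ for every $\mathbf u'$ in a $d^{-12}$-net of the sphere. At precision $1/N$, the best $\mathbf u'$ gives a classifier with vanishing error.

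## 4 LEARNING DYNAMICS OF TWO-HIDDEN-LAYER RELU NETWORKS

### 4.1 A Ball as a Lens

Restricting the data to a ball makes $\mathbf u$ visible to a single perceptron update. By rotational symmetry about $\mathbf u$, we can define scalars $H(r)$ and $B(r)$ by

$$\mathbb E\big[y^\circ\,\mathbf 1(|\mathbf x|^2<r)\,\mathbf x\big]=H(r)\,\mathbf u,\qquad \mathbb E\big[y^\circ\,\mathbf 1(|\mathbf x|^2<r)\big]=B(r).$$

**Theorem 4.1 (Revealing lens).** *There are absolute constants $c,C>0$ such that the following holds on $[d,d+1]$ for sufficiently large $d$. The functions $H$ and $B$ are $C$-Lipschitz, and*

$$\max H\ge c\,d^{-13/2},\qquad \min H\le-c\,d^{-13/2},\qquad c\,d^{-7/2}\le -B\le C\,d^{-7/2}.$$

The sharp boundary of the ball interrupts the cancellation of the rotating beat, and leaves a signal of inverse-polynomial size.

### 4.2 Training from Random Initialization

Let $\sigma$ be the ReLU. The student is the fully connected network

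$$f(\mathbf x)=\sum_{j=1}^n a_j\,\sigma(g_j(\mathbf x)),\qquad g_j(\mathbf x)=c_j+\frac1{\sqrt m}\sum_{i=1}^mV_{ji}\,\sigma(\mathbf w_i\cdot\mathbf x+b_i).$$

All parameters are initialized independently. The vector $\mathbf w_i$ is uniform on the sphere of radius $\kappa$, $b_i$ is uniform on $[-1,1]$, and $c_j\sim\mathcal N(0,1)$. The entries $V_{ji}$ are random signs, and $a_j=\alpha\bar a_j$ for random signs $\bar a_j$.

Training uses the logistic loss and has two phases.

1. Take two gradient steps on the vectors $\mathbf w_i$ and the biases $c_j$, with step sizes $\eta/\alpha$ and $\beta\eta/\alpha$ respectively.
2. Take $N_{\rm out}$ gradient steps on the output weights $a_j$, with step size $1/(9nm)$.

**Theorem 4.2 (One more layer suffices).** *There is a choice of $n,m,\eta,N_{\rm out},1/\kappa,1/\alpha,1/\beta$ and $1/\tau$, each bounded by a fixed polynomial in $d$, with the following property. Let $d$ be sufficiently large, let $\mathbf u$ be any unit vector, and let every gradient coordinate have an arbitrary error of at most $\tau$. With probability at least $1-1/d$ over the initialization, the trained network has logistic loss $O(d^{-2})$, and*

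$$\Pr_{\mathbf x}\big(\operatorname{sign}f(\mathbf x)\ne y_{\mathbf u}(\mathbf x)\big)\le 1/d.$$

*The same conclusion holds with fresh minibatches of polynomial size, and in the Gaussian model at precision $\tau/d$.*

In particular, one and the same noise level falls under both Theorem 3.2 and Theorem 4.2.

The proof follows the two roles of a layer described by Anonymous (2027). In the first step, the first layer learns the only signal it can see, which is a weak dependence on $|\mathbf x|$. This turns some gates $\sigma'(g_j)$ into indicators of balls. In the second step, the first layer acts as a separator on data weighted by those gates, and the corresponding $g_j$ become nearly affine functions of $\mathbf u\cdot\mathbf x$. The matrix $V$ is never trained.

The two-phase schedule follows Damian et al. (2022) and Ba et al. (2022). Wide first layers that compute radial functions appear in Safran & Lee (2022) and Ren et al. (2023).

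## 5 REGRESSION AND BROADER INTERPRETATION

It is essential that the labels are the sign of the teacher. The next statement is an instance of the weak regularity argument (Trevisan et al., 2009).

**Proposition 5.1 (Neurons simulate lenses in regression).** *Let $\mathcal D$ be a set of functions of $L^2$ norm at most 1, such as normalized neurons. Let $M,\delta>0$ and $\|\varphi\|_{L^2}\le1$. Then there are at most $M^2/\delta^2$ functions $n_i\in\mathcal D$, and coefficients with $\sum_i|\alpha_i|\le M/\delta$, such that*

$$\Big|\mathbb E[y\varphi]-\sum_i\alpha_i\,\mathbb E[y\,n_i]\Big|\le2\delta$$

*for every $y$ within $L^2$ distance $\delta$ of a combination of $\mathcal D$ whose coefficients have $\ell_1$ norm at most $M$.*

Take $\varphi$ to be a normalized gradient coordinate of a deep model. For regression on a shallow teacher of polynomial norm with known input distribution, a deep query of inverse-polynomial precision can then be answered from polynomially many shallow ones, given unlimited computation. So Theorems 3.2 and 4.2 have no joint analogue in that setting.

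Our results also limit the DLGN as a proxy for ReLU networks. Both architectures have lenses, but a ReLU gate in the second layer can depend on all $d$ directions at once. On our problem, one layer of such gates achieves what $d/25$ layers of linear gates cannot.

Three restrictions should be kept in mind. First, Theorem 3.2 uses the form (2). With other losses, the residue can itself multiply the label by a nonlinear function of the whole network. Second, it does not cover small-batch gradients at full precision, which can reveal individual samples to a general optimizer. Whether ordinary small-batch SGD on a shallow student fails here remains open. Third, Theorem 4.2 uses two training phases, and its polynomial exponents are large.

## 6 CONCLUSION

We exhibited labels that a small one-hidden-layer network computes exactly. Noisy square-loss or logistic-loss gradients of such networks are of no use for learning them until the resources reach $d^{\Omega(d)}$. With a second hidden layer, the first layer sees the data through a lens and the problem is solved in polynomial time. The depth needed to learn a classifier from these gradients can therefore exceed the depth needed to represent it.

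## A APPENDIX

### A.1 Notation and Basic Estimates

Throughout, $d$ is sufficiently large, and $c,C$ are positive absolute constants that may change from line to line. We write $\gamma$ for the standard normal density and $\|\cdot\|_p$ for the $L^p$ norm under $\mathcal N(0,I_d)$. We put

$$\rho=|\mathbf x|^2,\qquad \Omega'=K\Omega+1,\qquad \nu=\pi K\varepsilon/2=\pi d.$$

The function $q$ is convex and satisfies $0\le q(z)\le z^2+h^2$ everywhere. On $[-d,d]$ we have $|q(z)-z^2|\le h^2$ and $|q'(z)-2z|\le h$.

**Lemma A.1.**

1. *Each $X\in\{F,F^\circ,T(\Omega t)\}$ satisfies $\Pr(|X|\le\delta)\le C\delta+e^{-d^2/3}$ for all $\delta\ge0$.*
2. *Outside an event of probability $e^{-cd}$, we have $|F-T(\Omega t)|\le2d^{-3}$. Consequently $\Pr(y\ne\operatorname{sign}T(\Omega t))\le Cd^{-3}$.*
3. *$\|y-y^\circ\|_2\le Ch$.*

*Proof.* Fix the component of $\mathbf x$ orthogonal to $\mathbf u$, and let $|t|\le d$. The three terms of (1) have $t$-derivatives of magnitude $2\Omega/\pi$, at most $\Omega/\pi+1$, and at most $1$. So between consecutive corners of $T(\Omega t)$, the function $X$ is monotone with slope of magnitude at least $\Omega/4$. Each such interval has length $\pi/\Omega$, and $|X|\le\delta$ on a part of length at most $8\delta/\Omega$. Summing against $\gamma$ gives the first claim.

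The bound in the second claim holds when $|Q|\le d$ and $|t|\le d$, and its consequence follows from the first claim. Finally, $|F-F^\circ|\le h^2$ when $|t|$ and all $|x_i|$ are at most $d$. Together with the first claim, this gives the third. ∎

### A.2 Proof for Theorem 3.1

The argument applies verbatim with $q(z)=z^2$, which gives the statement for $y^\circ$. For a standard normal $z$, define

$$\Phi(\lambda,\xi)=\mathbb E\,e^{i(\lambda q(z)+\xi z)}.$$

**Lemma A.2.** *We have $|\Phi(\lambda,\xi)|\le d^{-1/3}$ in each of two cases: (a) $|\lambda|\ge d$; (b) $|\lambda|\le\nu$ and $|\xi|\ge d^2$.*

*Proof.* (a) The derivative $\lambda q'+\xi$ of the phase is monotone. The points of $[-d,d]$ where it has magnitude at most $|\lambda|^{1/2}$ form an interval of length at most $|\lambda|^{-1/2}+h$. On each of the at most two remaining subintervals, $\gamma/(\lambda q'+\xi)$ has supremum and total variation at most $C|\lambda|^{-1/2}$. Integrating by parts there gives

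$$|\Phi|\le C|\lambda|^{-1/2}+h+\Pr(|z|>d)\le Cd^{-1/2}.$$

(b) Integrating $e^{i\xi z}$ by parts gives $|\Phi|\le\mathbb E(|\lambda q'(z)|+|z|)/|\xi|\le C/d$. ∎

**Lemma A.3.** *Let $E$ be a subspace of dimension $\ell\le d/20+1$, with orthogonal projection $P_E$. Let $\lambda\in\mathbb R$ and $\mathbf v\in\mathbb R^d$. Suppose that for every $\boldsymbol\xi\in E$, at least $d/2$ indices $i$ satisfy $|\Phi(\lambda,\xi_i+v_i)|\le d^{-1/3}$. Then*

$$\big\|\mathbb E[e^{i\lambda Q+i\mathbf v\cdot\mathbf x}\mid P_E\mathbf x]\big\|_1\le d^{-d/9}.$$

*Proof.* Let the columns of $U\in\mathbb R^{d\times\ell}$ be an orthonormal basis of $E$. For $\mathbf z\in\mathbb R^\ell$, let $Z(\mathbf z)$ be the conditional expectation given $U^\top\mathbf x=\mathbf z$, multiplied by the Gaussian density of $\mathbf z$. We must bound $\int|Z|\,d\mathbf z$. By independence of the coordinates of $\mathbf x$,

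$$\Big|\int Z(\mathbf z)e^{i\boldsymbol\zeta\cdot\mathbf z}d\mathbf z\Big|=\prod_{i=1}^d\big|\Phi(\lambda,(U\boldsymbol\zeta)_i+v_i)\big|.$$

By the Cauchy–Binet formula, some set $I$ of $\ell$ rows has $|\det U_I|\ge2^{-d/2}$. For each $\boldsymbol\zeta$, at least $d/2-\ell$ factors outside $I$ are at most $d^{-1/3}$, and the others are at most 1.

For the factors in $I$, change variables to $U_I\boldsymbol\zeta$ and use $\frac1{2\pi}\int|\Phi(\lambda,\xi)|^2d\xi=\int\gamma^2\le1$. Plancherel's theorem gives

$$\int|Z|^2d\mathbf z\le2^{d/2}d^{-(d-2\ell)/3}.$$

Apply Cauchy–Schwarz on $[-d,d]^\ell$, and bound $|Z|$ by the Gaussian density elsewhere. This yields

$$\int|Z|\,d\mathbf z\le(2d)^{\ell/2}\,2^{d/4}\,d^{-(d-2\ell)/6}+2\ell e^{-d^2/2}\le d^{-d/9},$$

since the power of $d$ in the first term is at most $-d/8+1$. ∎

*Good directions.* Let $E$ be the range of $P$. Call $\mathbf u$ *good* if, for all $|\omega|\ge\Omega$ and all $\boldsymbol\xi\in E$, at least $d/2$ coordinates of $\boldsymbol\xi+\omega\mathbf u$ have magnitude at least $d^2$.

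Suppose $\mathbf u$ is not good. Then on some set $J$ of $\lceil d/2\rceil$ coordinates, the restriction $\mathbf u_J$ is within $d^{5/2}/\Omega=d^{-11/2}$ of the restriction of $E$ to $J$. So the projection of $\mathbf u$ onto a subspace of dimension at least $0.45d$, determined by $J$ and $E$, has norm at most $d^{-11/2}$.

Write $\mathbf u=\mathbf g/|\mathbf g|$ with $\mathbf g$ standard Gaussian. A union bound over $J$ shows that $\mathbf u$ fails to be good with probability at most

$$\Pr(|\mathbf g|>d)+2^d\,(d^{-9/2})^{0.45d}\le d^{-d}.$$

From now on $\mathbf u$ is good.

*Expansion of the labels.* We use the classical Fourier expansion of pulse-width modulation (Black, 1953). For $|\mu|<1$, the function $\operatorname{sign}(\mu+T(\theta))$ is positive on an arc centered at $\pi/2$ with half-length $\pi(1+\mu)/2$. Its Fourier series is therefore

$$\mu+\sum_{k\ge1}\frac4{\pi k}\sin\frac{k\pi(1+\mu)}2\,\cos k\big(\theta-\tfrac\pi2\big).$$

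Let $\delta=d^{-d/18}$, and let $\tilde y=\mathbb E_\zeta\operatorname{sign}(F+\zeta)$ with $\zeta$ uniform on $[-\delta,\delta]$. Lemma A.1 gives $\|y-\tilde y\|_1\le C\delta$.

Averaging over $\zeta$ gives a continuous function of $\theta$. It multiplies the $k$-th term by $\sin(k\pi\delta/2)/(k\pi\delta/2)$, so the series becomes absolutely convergent. On the event $\{|t|\le d,\ |\varepsilon Q|\le1/2\}$ we obtain

$$\tilde y-\varepsilon Q=\frac{T(\Omega't)}{2K}+\sum_{k\ge1}\beta_k\sin\Big(\frac{k\pi}2+\frac{k\nu}KQ+\frac{k\pi}{4K}T(\Omega't)\Big)\cos k\big(\Omega t-\tfrac\pi2\big),\tag{3}$$

where $|\beta_k|\le C/(\delta k^2)$. The complementary event has probability at most $e^{-d^2/3}$, and both sides of (3) have $L^2$ norm at most $C/\delta$. So the two sides differ by at most $\delta$ in $L^1$.

*Terms with $k\ge K$.* After dividing by $\beta_k$, such a term is a sum of two functions $e^{i\lambda Q}\varphi(t)$ with $|\lambda|\ge\nu$ and $|\varphi|\le1/2$. Apply Lemma A.2(a) and Lemma A.3 to the subspace $E+\mathbb R\mathbf u$, with $\mathbf v=0$. The factor $\varphi(t)$ is determined by the projection onto that subspace, and further conditioning contracts $L^1$. So the conditional expectation given $P\mathbf x$ has $L^1$ norm at most $d^{-d/9}$.

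*Terms with $k<K$, and the first term.* The periodic functions $T$ and $e^{\pm ik\pi T/(4K)}$ are bounded and 1-Lipschitz. By Cauchy–Schwarz and Parseval, their Fourier coefficients have $\ell_1$ norm at most $C$. Also, $T$ has mean zero.

Each of these terms is thus a combination of functions $e^{i\lambda Q+i\omega t}$, of total weight at most $C|\beta_k|$, or $C$ for the first term. Here $|\lambda|\le\nu$ and

$$\omega=\pm k\Omega+j(K\Omega+1),\qquad 0\le k<K,\quad j\in\mathbb Z,\quad(k,j)\ne(0,0).$$

In every case $|\omega|\ge\Omega$. Since $\mathbf u$ is good, Lemma A.2(b) and Lemma A.3 apply to $E$ with $\mathbf v=\omega\mathbf u$.

*Conclusion.* Let $X=\mathbb E[y-\varepsilon Q\mid P\mathbf x]$. We have shown that

$$\|X\|_1\le C\delta+C\delta^{-1}d^{-d/9}\le Cd^{-d/18}.$$

Since $\|X\|_4\le2$, Hölder's inequality gives $\|X\|_2\le\|X\|_1^{1/3}\|X\|_4^{2/3}\le d^{-d/60}$. ∎

### A.3 Proof for Theorem 3.2

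By the product rule, each partial derivative of an admissible model is a sum of at most $dN$ functions. Each has $L^2$ norm at most $N^2$. Each depends on at most 2 linear forms for a one-hidden-layer network, and on at most $L+1\le d/20$ for a DLGN. A whole run involves at most $N^3$ gradient coordinates, and hence at most $N^5$ projections.

Define the *null gradient* by replacing $y$ with $\varepsilon Q$ in (2). It does not depend on $\mathbf u$. Call a query *safe* if the bound of Theorem 3.1 holds for all of its projections. For a safe query, each coordinate of the true gradient is within $dN^3d^{-d/60}\le N^{-12}$ of the null gradient.

Consider the *null run*, in which every query is answered with the null gradient, plus noise in the Gaussian model. This run is independent of $\mathbf u$. So it contains an unsafe query with probability at most $N^5d^{-d}$.

In the adversarial model, let the adversary return the null gradient on safe queries and the true gradient otherwise. The actual run then equals the null run unless the latter contains an unsafe query.

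In the Gaussian model, consider a hybrid run that uses the true gradient on safe queries and the null gradient on unsafe ones. For each $\mathbf u$, the chain rule bounds the Kullback–Leibler divergence between the null and hybrid runs by $N^3N^{-24}/(2\tau^2)\le N^{-19}$. By Pinsker's inequality, their total variation distance is at most $N^{-9}$. The hybrid and actual runs agree until the first unsafe query.

In both models, the joint law of $(\mathbf u,\hat y)$ is therefore within total variation $2N^{-9}+N^5d^{-d}$ of a law under which they are independent.

Now fix $\hat y$, and let $s_{\mathbf u}=\operatorname{sign}T(\Omega\,\mathbf u\cdot\mathbf x)$. If $\mathbf u_1,\dots,\mathbf u_d$ is an orthonormal basis, the functions $s_{\mathbf u_i}$ are independent with mean zero, so they are orthonormal. Apply Bessel's inequality and average over a uniformly random basis. This gives $\mathbb E_{\mathbf u}(\mathbb E_{\mathbf x}[\hat y s_{\mathbf u}])^2\le1/d$.

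By Lemma A.1, $\mathbb E_{\mathbf u}|\mathbb E_{\mathbf x}[\hat y y_{\mathbf u}]|\le d^{-1/2}+Cd^{-3}$. The error of $\hat y$ equals $\frac12-\frac12\mathbb E_{\mathbf x}[\hat y y_{\mathbf u}]$, and the theorem follows. ∎

### A.4 Proof for Theorem 4.1

For $r\in[d,d+1]$, the density of $\rho$ at $r$ is at most 1, and $\mathbb E[|t|\mid\rho=r]\le2$. This gives the Lipschitz bounds.

Let $p$ be the $\chi^2_{d-1}$ density, so that $(\rho,t)$ has density $\gamma(t)p(\rho-t^2)$. We use the standard estimates

$$\sup|p'|\le C/d,\qquad\int(|p'|+|p''|)\le C,\qquad p\ge c\,d^{-1/2}\ \text{on }[d,d+1].$$

*Averaging the fast phase.* Put $\mu=\varepsilon(\rho-d)$, so that $|\mu|\le d^{-3}$ when $\rho<r$. Then $y^\circ=Y(\mu,\Omega t,t)$, where

$$Y(\mu,\theta,t)=\operatorname{sign}\Big(\mu+T(\theta)+\frac{T(K\theta+t)}{2K}\Big).$$

Let $\bar Y(\mu,t)$ be the average of $Y$ over one period in $\theta$.

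As a function of $\theta$, the argument of the sign increases on $[-\frac\pi2,\frac\pi2]$ and decreases on $[\frac\pi2,\frac{3\pi}2]$, with slope of magnitude at least $1/\pi$. On a $t$-interval of length $2\pi/\Omega$, freezing the last argument of $Y$ therefore changes $Y(\mu,\Omega t,t)$ on a set of length $O(\Omega^{-2})$. It changes $\bar Y$ by $O(1/\Omega)$. Summing over such intervals, any smooth integrable $g$ satisfies

$$\Big|\int\big(Y(\mu,\Omega t,t)-\bar Y(\mu,t)\big)g(t)\,dt\Big|\le\frac C\Omega\int(|g|+|g'|).$$

Take $g(t)=t\gamma(t)p(\rho-t^2)$ or $g(t)=\gamma(t)p(\rho-t^2)$, and integrate over $\rho<r$. This shows that replacing $y^\circ$ by $\bar Y$ changes $H$ and $B$ by $O(d^{-8})$.

*The averaged label.* The map $z\mapsto z+\frac\pi4T(z)$ is an increasing bijection of $\mathbb R$. Define $G$ by

$$G\big(z+\tfrac\pi4T(z)\big)=\tfrac\pi4T(z).$$

Then $G$ is continuous, odd, $2\pi$-periodic, positive on $(0,\pi)$, and independent of $d$.

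Put $s=\pi K\mu/2=\nu(\rho-d)$. The argument of $Y$ has one upward zero $\theta_+\in(-\frac\pi2,\frac\pi2)$ and one downward zero $\theta_-\in(\frac\pi2,\frac{3\pi}2)$.

- For $z=K\theta_++t$, the first zero satisfies $z+\frac\pi4T(z)=t-s$. Hence $K\theta_+=-s-G(t-s)$.
- For $z=K(\theta_--\pi)+t+\pi$, the second satisfies $z+\frac\pi4T(z)=t+s+\pi$, because $K$ is even and $T(z+\pi)=-T(z)$. Hence $K(\theta_--\pi)=s-G(t+s+\pi)$.

Since $\bar Y=(\theta_--\theta_+-\pi)/\pi$, we obtain the exact formula

$$\bar Y(\mu,t)=\mu+\frac{G(t-s)-G(t+s+\pi)}{\pi K}.\tag{4}$$

*The function $B$.* Let $p_d$ be the $\chi^2_d$ density. We have $\mathbb E[(\rho-d)\mathbf 1(\rho<r)]=-2rp_d(r)$. So $B(r)=-2\varepsilon rp_d(r)+O(d^{-5})$, and the main term has order $-d^{-7/2}$.

*The function $H$.* The term $\mu$ in (4) contributes nothing, by symmetry in $t$. Let $G_1$ be the periodic primitive of $G$ with mean zero, and put $s_r=\nu(r-d)$. Integrating twice by parts in $\rho$ gives

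$$\int_{-\infty}^r\big(G(t-s)-G(t+s+\pi)\big)p(\rho-t^2)\,d\rho=-\frac{p(r-t^2)}\nu\big(G_1(t-s_r)+G_1(t+s_r+\pi)\big)+O(\nu^{-2}).$$

We have $p(r-t^2)=p(r)+O(t^2/d)$. Gaussian integration by parts gives $\mathbb E[tG_1(t+a)]=\bar G(a)$, where $\bar G(a)=\mathbb E\,G(t+a)$ is odd. Multiplying the last display by $t\gamma(t)$ and integrating, we get

$$H(r)=\frac{p(r)}{\pi K\nu}\,J(s_r)+O(d^{-7}),\qquad J(s)=\bar G(s)-\bar G(s+\pi).$$

The function $J$ does not depend on $d$ and satisfies $J(s+\pi)=-J(s)$. Its first sine coefficient is $2e^{-1/2}$ times that of $G$, which is positive. Hence $\max J=-\min J>0$.

As $r$ ranges over $[d,d+1]$, the phase $s_r$ covers a full period. Moreover $p(r)/(\pi K\nu)\ge c\,d^{-13/2}$, which dominates the error term. ∎

### A.5 Proof for Theorem 4.2

*Parameters.* Set $\beta=d^{-12}$ and $\eta=2/(\varepsilon\kappa)$. The width $n$ is a power of $d$, fixed in Step 4 without reference to the remaining parameters. We write $X\lesssim Y$ for $X\le(dn)^CY$. Let $\kappa$ be a sufficiently small fixed power of $1/d$. Then choose powers of $d$, in the order listed, such that

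$$h\le\kappa^2,\qquad m\ge\kappa^{-6},\qquad\alpha\le\frac{\kappa^2}{3n\sqrt m},\qquad\tau\le\frac{\alpha\kappa}{\eta\sqrt{md}}.$$

The first condition fixes $k_0$. Step 5 fixes $N_{\rm out}$ and may decrease $\tau$ further.

At initialization, write $\hat{\mathbf w}_i=\mathbf w_i/\kappa$ and

$$z_i=\mathbf w_i\cdot\mathbf x+b_i,\qquad\chi_i=\mathbf 1(z_i>0),\qquad\bar g_j=c_j+\frac1{\sqrt m}\sum_iV_{ji}\,\sigma(b_i).$$

Given the $b_i$, the offsets $\bar g_j$ are independent. Each is a standard normal plus an independent centered variable of variance at most 1. So its density is at most 1, and it is bounded below by a positive constant on any fixed bounded interval. With probability $1-O(d^{-2})$, all $j$ satisfy $|c_j|\le d$ and $1/(d^2n)\le|\bar g_j|\lesssim1$.

Below we apply Markov's inequality to $O(n^2)$ nonnegative functions of the initialization. With probability $1-O(d^{-2})$, each of them is $\lesssim$ its mean. We work on these events.

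**Step 1: The effect of a gradient step.** Let $g_j^k$ be the preactivation after $k$ steps. Apart from gradient errors, step $k\in\{1,2\}$ adds

$$\Delta^k\mathbf w_i=\frac\eta{\sqrt m}\sum_l\bar a_lV_{li}\,\mathbf D^k_{li},\qquad\Delta^kc_j=\beta\eta\,\bar a_j\,\mathbb E\big[(y-\tanh f)\mathbf 1(g_j^{k-1}>0)\big].$$

Here, at the current parameters,

$$\mathbf D^k_{li}=\mathbb E\big[(y-\tanh f)\,\mathbf 1(g_l^{k-1}>0)\,\mathbf 1(\mathbf w_i\cdot\mathbf x+b_i>0)\,\mathbf x\big].$$

Gradient errors move each $\mathbf w_i$ and $c_j$ by at most $\kappa/\sqrt m$ per step.

We repeatedly use Bessel's inequality $|\mathbb E[X\mathbf x]|\le\|X\|_2$. It shows that each $\mathbf w_i$ moves in total by at most $\Delta:=5\eta n/\sqrt m\le\kappa$. It follows that $\|g_j^k\|_2\le3\sqrt m$ and $\|f\|_2\le\kappa^2$ throughout the first phase. With Lemma A.1,

$$\|(y-\tanh f)-y^\circ\|_2\le C\kappa^2.\tag{5}$$

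Now linearize each first-layer ReLU about its initial argument $z_i$. For any displacements of norm at most $\Delta$, the resulting error in $g_j(\mathbf x)$ is at most

$$\frac{\Delta|\mathbf x|}{\sqrt m}\;\#\{i:|z_i|\le\Delta|\mathbf x|\}.$$

This bound depends only on $\mathbf x$ and the initialization. Its mean is at most $\Delta^2d\sqrt m\lesssim\kappa$. So, up to an error of $L^1$ norm $\lesssim\kappa$,

$$g_j^k-g_j^{k-1}=\Delta^kc_j+\frac\eta m\sum_l\bar a_l\sum_iV_{ji}V_{li}\,\chi_i\,(\mathbf D^k_{li}\cdot\mathbf x).\tag{6}$$

**Step 2: The first step builds the lenses.** Khintchine's inequality for the signs $V_{ji}$, followed by Markov's inequality, gives $\|g_j^0-\bar g_j\|_4^4\lesssim\kappa^4$. Hence $\mathbf 1(g_j^0>0)$ differs from the constant $\mathbf 1(\bar g_j>0)$ on a set of probability $\lesssim\kappa^4$.

Fix $\hat{\mathbf w}_i$, and apply Theorem 3.1 to the $d$ subspaces spanned by $\hat{\mathbf w}_i$ and one coordinate vector. For all $\mathbf u$ outside a set of measure $d^{1-d}$, and all $b_i$,

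$$\big|\mathbb E[(y^\circ-\varepsilon Q^\circ)\chi_i\,\mathbf x]\big|\le\sqrt d\,d^{-d/60}.$$

The left side is invariant under rotating $\mathbf u$ and $\hat{\mathbf w}_i$ together. So for our fixed $\mathbf u$, the bound holds for all $i$ with probability at least $1-md^{1-d}$. Taking $P=0$ gives $|\mathbb Ey^\circ|\le d^{-d/60}$ in the same way.

Let $\psi(v)=(1+v^2)\gamma(v)$. For a standard normal $z$ we have $\mathbb E[(z^3-z)\mathbf 1(z>-v)]=\psi(v)$. Therefore $\mathbb E[Q^\circ\chi_i\mathbf x]=\psi(b_i/\kappa)\hat{\mathbf w}_i$. Combining these facts with (5),

$$\big|\mathbf D^1_{li}-\mathbf 1(\bar g_l>0)\,\varepsilon\,\psi(b_i/\kappa)\,\hat{\mathbf w}_i\big|\lesssim\kappa^2,\qquad|\Delta^1c_j|\lesssim\kappa.$$

Substitute this into (6), noting that $\eta\kappa^2\lesssim\kappa$. For each pair $(j,l)$ we are left with the average

$$\frac1m\sum_iV_{ji}V_{li}\,\chi_i\,\psi(b_i/\kappa)\,(\hat{\mathbf w}_i\cdot\mathbf x).$$

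For fixed $\mathbf x$ its terms are independent, so it is within $\lesssim m^{-1/2}$ of its mean in $L^1$. The mean vanishes for $l\ne j$. For $l=j$, substitute $v=b_i/\kappa$ and extend the integral over $v$ to the whole line. Up to an $L^1$ error of at most $\kappa^2$, the mean equals $\frac\kappa2S(\rho)$, where

$$S(\rho)=\mathbb E_{\hat{\mathbf w}}\big[(\hat{\mathbf w}\cdot\mathbf x)\,\Psi(\hat{\mathbf w}\cdot\mathbf x)\big],\qquad\Psi(z)=\int_0^z\psi.$$

Since $\eta\varepsilon\kappa/2=1$, we conclude that

$$\big\|g_j^1-\bar g_j-\bar a_j\mathbf 1(\bar g_j>0)\,S(\rho)\big\|_1\lesssim\kappa.\tag{7}$$

With $Z=\hat{\mathbf w}\cdot\mathbf x$, we have $S'(\rho)=\frac1{2\rho}\mathbb E[Z\Psi(Z)+Z^2\psi(Z)]>0$. For $\rho\in[d/2,2d]$, we have $\mathbb EZ^2\le2$ and $\Pr(|Z|\ge1/2)\ge c$. On this range, therefore, $0<S\le C$ and $S'\ge c/d$.

Call $j$ a *lens unit* if $\bar a_j=-1$ and $\bar g_j=S(r_j)$ for some $r_j\in[d,d+1]$. For such a unit, (7) says that $g_j^1$ is close to $S(r_j)-S(\rho)$. The latter has magnitude at most $\sqrt\kappa$ with probability at most $Cd\sqrt\kappa$. Markov's inequality then gives

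$$\Pr\big(\mathbf 1(g_j^1>0)\ne\mathbf 1(\rho<r_j)\big)\lesssim\sqrt\kappa.\tag{8}$$

**Step 3: The second step reads the feature.** Let $e_i=\exp(-b_i^2/(16\kappa^2))$. Its mean is $O(\kappa)$, so $\frac1m\sum_ie_i\lesssim\kappa$. Since $|\mathbf w_i|\le2\kappa$, both the initial and the current gate of neuron $i$ differ from $\mathbf 1(b_i>0)$ with probability at most $e_i^2$.

Put $\mathbf U_l=\mathbb E[y^\circ\mathbf 1(g_l^1>0)\mathbf x]$, so that $|\mathbf U_l|\le1$. Then

$$\big|\mathbf D^2_{li}-\mathbf 1(b_i>0)\mathbf U_l\big|\le2e_i+C\kappa^2,\qquad\big\|(\chi_i-\mathbf 1(b_i>0))\,\mathbf U_l\cdot\mathbf x\big\|_1\le e_i.$$

The average $\frac1m\sum_iV_{ji}V_{li}\mathbf 1(b_i>0)$ is within $\lesssim m^{-1/2}$ of $\frac12\mathbf 1(j=l)$. Also $\|g_j^1\|_1/\eta\lesssim\kappa$, by (7). Dividing (6) by $\eta$ therefore gives

$$\Big\|\frac{g_j^2}\eta-\bar a_j\Big(\tfrac12\mathbf U_j\cdot\mathbf x+\beta\,\mathbb E[y^\circ\mathbf 1(g_j^1>0)]\Big)\Big\|_1\lesssim\kappa.$$

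For a lens unit, (8) lets us replace $\mathbf U_j$ by $H(r_j)\mathbf u$, and the last expectation by $B(r_j)<0$. Define $R(r)=H(r)/(2\beta|B(r)|)$. Since $\sigma$ is positively homogeneous and 1-Lipschitz,

$$\Big\|\frac{\sigma(g_j^2)}{\eta\beta|B(r_j)|}-\sigma\big(1-R(r_j)\,t\big)\Big\|_1\lesssim\kappa^{1/4}.\tag{9}$$

**Step 4: The lens units span the main wave.** Let $t_k=(k+\frac12)\pi/\Omega$ range over the corners of $T(\Omega t)$ in $[-d,d]$, and let $t_*$ be the largest. There are coefficients with $\sum_k|\lambda_k|\le d^{C_1}$, for an absolute constant $C_1$, such that

$$T(\Omega t)=\sum_k\lambda_k\,\sigma(1-t/t_k)\qquad\text{for }|t|\le t_*.$$

To see this, choose $\lambda_k=\pm4\Omega|t_k|/\pi$ to match the change of slope at each interior corner. The remainder is affine on $[-t_*,t_*]$, where the two endpoint features equal $1\mp t/t_*$ and span all affine functions. The region $|t|>t_*$ contributes at most $e^{-d}$ to the $L^1$ error.

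By Theorem 4.1, $R$ is $Cd^{19}$-Lipschitz on $[d,d+1]$. By the intermediate value theorem, its range contains $[-cd^9,cd^9]$. Since $|1/t_k|\le\Omega=d^8$, each $1/t_k$ lies in this range. So for each $k$, the condition

$$|R(r)-1/t_k|\le d^{-C_1-5}$$

holds on a subinterval of $[d,d+1]$ of length at least $d^{-C}$.

The image of this subinterval under $S$ lies in $[0,C]$ and has inverse-polynomial length. Hence each $j$ is a lens unit with $r_j$ in the subinterval with probability at least $d^{-C_2}$, for an absolute constant $C_2$. These events are independent over $j$ given the $b_i$. With $n=d^{\lceil C_2\rceil+1}$, every $k$ has such a unit, except with probability $e^{-d/2}$.

By (9), for $\kappa$ small enough there are output weights $\mathbf a^*$ of polynomial norm whose network $f^*$ satisfies

$$\|f^*-d^2\,T(\Omega t)\|_1\le d^{-2}.$$

Since $yF=|F|$, we have $y\,T(\Omega t)\ge|T(\Omega t)|-2|F-T(\Omega t)|$. The logistic loss is 2-Lipschitz in $f$, so Lemma A.1 gives

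$$\mathcal L(\mathbf a^*)\le2d^{-2}+\mathbb E\,e^{1-2d^2|T(\Omega t)|}+Cd^2e^{-cd}\le Cd^{-2}.$$

**Step 5: The output layer.** In the second phase, $\mathcal L$ is convex in $\mathbf a$. It is $M$-smooth and $2\sqrt M$-Lipschitz for $M=9nm\ge\sum_j\|g_j^2\|_2^2$. By the standard bound for smooth convex functions, exact gradient descent with step size $1/M$ reaches loss at most

$$\mathcal L(\mathbf a^*)+\frac{M|\mathbf a^*-\mathbf a^0|^2}{2N_{\rm out}}.$$

The exact update map is nonexpansive, so gradient errors move the final iterate by at most $N_{\rm out}\tau\sqrt n/M$.

A polynomial $N_{\rm out}$, followed by a sufficiently small inverse-polynomial $\tau$, gives loss $O(d^{-2})$. A misclassified point has loss at least $\log2$, so the classification error is at most $1/d$. The total failure probability is $O(d^{-2})$.

Finally, every single-example gradient coordinate used in training has polynomially bounded second moment, and polynomially many coordinates are used. By Chebyshev's inequality and a union bound, fresh minibatches of polynomial size keep all errors below $\tau$ with probability $1-d^{-2}$. Gaussian noise of standard deviation $\tau/d$ does the same. ∎

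### A.6 Proof for Proposition 5.1

Put $s=\delta/M$ and start from $r=\varphi$. While some $n\in\mathcal D$ has $|\mathbb E[rn]|>s$, replace $r$ by $r-s\operatorname{sign}(\mathbb E[rn])\,n$.

Each replacement decreases $\|r\|_2^2$ by at least $s^2$. The process therefore stops after at most $M^2/\delta^2$ steps, with $\varphi=\sum_i\alpha_in_i+r$, $\sum_i|\alpha_i|\le M/\delta$ and $\|r\|_2\le1$.

Write $y=y_1+y_2$, where $y_1$ is a combination of $\mathcal D$ of $\ell_1$ norm at most $M$, and $\|y_2\|_2\le\delta$. Then $|\mathbb E[yr]|\le Ms+\delta=2\delta$. ∎
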